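# The Limits of Small Voting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Voting trees with polynomially many leaves can be learned from polynomially many examples. We ask whether such trees can express, even approximately, the classical rules that large voting trees implement, and we prove unconditionally that they cannot. Let $m$ be the number of alternatives. The sophisticated amendment rule has a voting tree with $2^{m-1}$ leaves. We construct a distribution over three-voter profiles on which any tree that agrees with this rule with constant probability needs $2^{\Omega(m/\log m)}$ leaves. A tree that always elects a member of the bipartisan set, or always elects a Slater winner, needs $2^{\Omega(m)}$ leaves. On suitable distributions with a constant number of voters, these two bounds hold for any fixed success probability above $1/2$ and $1/3$, respectively. All three results follow from a random restriction theorem for voting trees. We also exhibit a training set of two examples whose smallest consistent tree has exactly $2^{m-1}$ leaves.

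**keywords:** Computational social choice, Voting trees, Lower bounds, Computational learning theory

## 1 Introduction

A committee that has to choose among many alternatives often does so through a sequence of majority votes between two options. Implementation theory asks which voting rules can be realized in this way. This paper is about how large the procedure has to be.

**Voting Trees.** A *tournament* on a set $A$ of $m$ alternatives specifies, for each pair, which alternative beats the other. Majority comparisons among an odd number of voters produce one. A *voting tree* is a binary tree whose leaves carry alternatives, with repetitions allowed. Each internal node receives the winner of the match between its two children, and the alternative at the root is elected.

**Three Rules.** The *amendment rule* is the outcome of sophisticated voting under the parliamentary amendment procedure [2, 17]. It can be described as follows. Scan the alternatives in a fixed order $x_1,\dots,x_m$, keep an alternative if it beats all those kept before it, and elect the last one kept. Writing a match as a product, the rule is implemented by the tree

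$$a(x_1)=x_1,\qquad a(x_1,\dots,x_m)=a(x_1\cdot x_2,\ \dots,\ x_1\cdot x_m),$$

which has $2^{m-1}$ leaves. Indeed, the substitution turns every alternative that loses to $x_1$ into a harmless copy of $x_1$.

A lottery over $A$ is *maximal* if no alternative is more likely to beat a draw from it than to lose to that draw. Every tournament has exactly one maximal lottery [6, 11]. Its support is the *bipartisan set*, which can be computed by linear programming.

A *Slater ranking* is a linear order that disagrees with the tournament on as few pairs as possible. Its top alternative is a *Slater winner* [18].

It follows from the work of Horan [8, 9] that some voting tree always elects from the bipartisan set, and that some voting tree always elects a Slater winner (see [3]).

**Motivation and Setting.** Procaccia, Zohar, Peleg, and Rosenschein [15] proposed designing voting rules by learning. A designer names the winners of sample elections, and a learning algorithm returns a concise rule that mostly agrees with the designer. They proved that arbitrary voting trees require exponentially many examples, whereas polynomially many suffice for trees with polynomially many leaves.

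The reach of their positive result depends on what small trees can express. They showed by counting that almost all voting rules are far from all small trees, but noted that the important rules might be exceptions. They also raised the problem of replacing a huge voting tree by a smaller equivalent one.

We address both issues for the rules above. Since these rules are implementable, size is the only obstacle. As in the PAC model, we measure agreement with respect to a distribution over elections, and we let the tree depend on that distribution.

**Our results.** We start by showing that very little data can force a very large tree.

**Theorem 3.1.** *For every $m\ge2$ there is a training set of two tournaments, each with a designated winner, whose smallest consistent voting tree has exactly $2^{m-1}$ leaves.*

Our main results concern the three classical rules. The constants in the $O(\cdot)$ terms are absolute.

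**Theorem 5.1.** *For every $m\ge2$ there is a distribution over three-voter profiles on which every voting tree with $s$ leaves elects the amendment winner with probability $O(\log(sm)\log m/m)$.*

**Theorem 6.2.** *For every $m\ge243$ there is a distribution over profiles with $O(1)$ voters on which every voting tree with $s$ leaves elects a member of the bipartisan set with probability at most $1/2+O(\log(sm)/m)$.*

**Theorem 6.3.** *For every $m\ge7$ there is a distribution over seven-voter profiles on which every voting tree with $s$ leaves elects a Slater winner with probability at most $1/3+O(\log(sm)/m)$.*

Thus the amendment rule needs $2^{\Omega(m/\log m)}$ leaves, and its standard tree is optimal up to a logarithmic factor in the exponent. On our distribution, a tree of polynomial size improves on a random guess by a factor of only $O(\log^2m)$. The bipartisan set and the Slater rule need $2^{\Omega(m)}$ leaves. If the number of voters is unrestricted, the success probability of polynomial-size trees for these two rules can be driven to zero as well (Corollary 6.6).

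None of these statements uses a complexity assumption. They apply to every learning algorithm that outputs a voting tree, however many examples or queries it has.

**Related Work.** Moulin [14] found necessary conditions for implementation by voting trees. Srivastava and Trick [20] studied implementation on two tournaments, and Horan [8, 9] obtained general sufficient conditions. Brandt, Brill, and Harrenstein [3] survey these results and point out that the resulting trees may be enormous. Trick [22] explored small trees for a few alternatives. A separate line of work asks how well trees can approximate the Copeland score [5, 10, 12]. The upper bounds on the approximation ratio in [5] hold for trees of any size.

As far as we know, no unconditional superpolynomial lower bound was known for an explicit implementable rule. Counting gives bounds for unspecified rules [15], and the NP-hardness of Slater rankings [1] gives conditional ones. The latter route is closed for the amendment rule and the bipartisan set, which are computable in polynomial time. Moreover, Iglesias, Ince, and Loh [10] showed that voting trees can perform arithmetic modulo three. One might therefore fear that strong lower bounds require progress on Boolean formulas. We avoid this difficulty by showing that a small tree cannot bring the relevant alternatives together, whatever computation it performs.

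Our method is in the tradition of random restrictions [21, 7]. It uses the formula decomposition of Spira [19] and Brent [4] as a tool of analysis. One step, which covers time by unlucky intervals, resembles an argument of Schulman [16].

**Structure of the Paper.** Section 2 collects three standard tools. Section 3 treats training sets of size two. Section 4 proves the restriction theorem. Section 5 applies it to the amendment rule, and Section 6 to the bipartisan set and the Slater rule. Section 7 discusses the results.

## 2 Preliminaries

Logarithms are to base two. We write $t(T)$ for the winner of the tree $t$ in the tournament $T$, and $t_1\cdot t_2$ for the tree whose root has the subtrees $t_1$ and $t_2$. For a real function $f$ on $A$, we put $f(S)=\sum_{x\in S}f(x)$.

A *context* is a voting tree in which exactly one leaf is a hole, denoted $\square$. An *expression* is a tree or a context. If $C$ is a context, then $C[E]$ is obtained by putting $E$ in its hole. Two trees are *equivalent in $T$* if they have the same winner. Two contexts are equivalent in $T$ if this holds whichever alternative is put in the hole. Equivalence is preserved by products and by filling holes.

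The first lemma is a form of the standard observation that a tree treats a set of clones as a single alternative (cf. [14]).

**Lemma 2.1.** *Let $P,M\subseteq A$ be disjoint, and suppose that in $T$ each member of $P$ either beats all of $M$ or loses to all of $M$. Let $u$ be a tree with labels in $P\cup M$.*

1. *The tree $u$ is equivalent in $T$ to a tree $\bar u$, its* reduct, *which is either one leaf from $P$ or a tree with labels in $M$. The reduct can be computed from $u$, the restriction of $T$ to $P$, and the list of members of $P$ that beat $M$.*
2. *If $u(T)\in P$, then replacing labels from $M$ by other labels from $M$ does not change the winner.*

*Proof.* A leaf is its own reduct. Let $u=u_1\cdot u_2$. If $\bar u_1,\bar u_2$ both belong to $P$, take their winner. If both are trees over $M$, take their product. Otherwise one of them is some $p\in P$. Take $p$ if it beats $M$, and take the other reduct if it does not. This proves the first part. The choices made never depend on which members of $M$ label the leaves, which gives the second part. □

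An *assembly* of a tree builds it from single leaves and holes by two binary operations: $E_1\cdot E_2$, where at most one operand is a context, and $E_1[E_2]$. An assembly is itself a binary tree, and so it has a depth.

**Lemma 2.2** (cf. [19, 4])**.** *A tree with $s$ leaves has an assembly of depth at most $4\log(2s)$.*

*Proof.* Let $d(k)$ be the depth needed for expressions with fewer than $2^k$ internal nodes, so that $d(0)=0$. Let $E$ have at least $2^{k-1}$ and fewer than $2^k$ internal nodes. Call a node large if its subtree has at least $2^{k-1}$ internal nodes.

If $E$ is a tree, split it at a lowest large node as $C[E_1\cdot E_2]$. All three parts have fewer than $2^{k-1}$ internal nodes, so depth $d(k-1)+2$ suffices.

If $E$ is a context, split it at the lowest large node on the path to the hole. The two parts that are contexts have fewer than $2^{k-1}$ internal nodes. The third part is a tree with fewer than $2^k$. Hence $d(k)\le d(k-1)+4$. Now take $k=\lceil\log s\rceil$. □

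A *star forest* is a union of vertex-disjoint stars, each directed away from its center. The next lemma is a variant of McGarvey's construction [13].

**Lemma 2.3.** *Suppose that the edges of $T$ that disagree with some linear order can be partitioned into $k$ star forests. Then $T$ is the majority relation of $2k+1$ voters, with every majority margin equal to one.*

*Proof.* One voter holds the linear order. For each forest, regard isolated alternatives as stars and add two voters. The first lists the stars one after another, each beginning with its center. The second reverses the order of the stars and of the leaves within each star, but still begins each star with its center. These two voters agree exactly on the edges of the forest. □

## 3 A Training Set of Two Examples

This section is independent of the rest of the paper. It shows in the simplest setting that a match can make only local progress.

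**Theorem 3.1.** *For every $m\ge2$ there is a training set of two tournaments, each with a designated winner, whose smallest consistent voting tree has exactly $2^{m-1}$ leaves.*

*Proof.* In $T$, let $x_i$ beat $x_j$ when $j\ge i+2$, and let $x_{i+1}$ beat $x_i$. Let $T'$ be the reverse of $T$. The examples are $(T,x_m)$ and $(T',x_1)$.

Put $t_{i,i}=x_i$, and $t_{i,j}=t_{i,j-1}\cdot t_{i+1,j}$ for $i<j$. By induction, $t_{i,j}$ has $2^{j-i}$ leaves, elects $x_j$ in $T$, and elects $x_i$ in $T'$. So $t_{1,m}$ is consistent.

For the lower bound, define $\phi(t)=j-i$ when $t(T)=x_j$ and $t(T')=x_i$. The winner between $x_a$ and $x_b$ has index at most $(a+b+1)/2$ in $T$, and at least $(a+b-1)/2$ in $T'$. Therefore

$$\phi(u\cdot v)\le \frac{\phi(u)+\phi(v)}2+1.$$

By the inequality of arithmetic and geometric means, $2^{\phi(u\cdot v)}\le2^{\phi(u)}+2^{\phi(v)}$. Since $\phi$ vanishes on leaves, every tree $t$ has at least $2^{\phi(t)}$ leaves. A consistent tree has $\phi(t)=m-1$. □

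## 4 The Collapse of Small Voting Trees

We now reveal a random tournament in rounds. We show that after $O(\log s)$ rounds, a tree with $s$ leaves has committed itself to a small set of the alternatives not yet revealed.

### 4.1 Exposing a Tournament in Rounds

**Definition 4.1.** A *layered tournament* is a tournament whose alternatives are partitioned into layers $V_1,V_2,\dots$, possibly empty, and are each marked *high* or *low*. We require that whenever $x\in V_i$, $y\in V_j$, and $j\ge i+2$, the alternative $x$ beats $y$ if and only if $x$ is high.

Edges within a layer, or between consecutive layers, are unrestricted.

An *exposure scheme* with $r$ rounds consists of a finitely supported distribution over layered tournaments on $A$, and integers $0\le j_0<\dots<j_r$ with $j_i-j_{i-1}\ge3$. At time $i$ the members of the first $j_i$ layers are *exposed*, and all other alternatives are *hidden*. The *history* at time $i$ records the exposed layers, their marks, and the edges among their members. Round $i$ leads from time $i-1$ to time $i$.

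Let $S$ be a set of alternatives hidden at time $i-1$. Round $i$ is *clean for $S$* if:

- $S$ misses the first layer and the last two layers exposed in that round; and
- among the members of $S$ exposed in that round, every high one beats every low one.

Throughout the paper, $\epsilon=2^{-21}$. Note that $e^{-15}<\epsilon$.

**Definition 4.2.** An exposure scheme is *admissible* if there are weights $\rho_0,\dots,\rho_r:A\to[0,1]$, functions $\nu_1,\dots,\nu_r:A\to[0,\infty)$, and a collection of histories called *regular*, that satisfy the following conditions. In (A1) and (A2) we condition on an arbitrary regular history at time $i-1$, and $S$ is any set of alternatives hidden in that history.

- **(A1)** If $\rho_i(S)\ge15$, then round $i$ exposes a high member of $S$ with probability at least $1-\epsilon$.
- **(A2)** Round $i$ is clean for $S$ with probability at least $1-\nu_i(S)$.
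- **(A3)** For all $x\in A$ and $0\le i<i+d\le r$,
$$\sum_{j=i+1}^{i+d}\nu_j(x)\le\frac{\epsilon d}{17}\,\rho_i(x).$$

An expression is *light at time $i$* if the set $S$ of its labels that are hidden at time $i$ satisfies $\rho_i(S)\le17$. Repeated labels count once. Condition (A3) says that, on average, the rounds that follow are likely to be clean for such a set.

**Theorem 4.3.** *Let $t$ be a tree with $s$ leaves, and consider an admissible scheme with $r\ge32\log(2s)$ rounds. Except with probability at most $2^{-r}$, either a history before time $r$ is irregular, or the history at time $r$ has the following property. There is a tree $t^*$ that is light at some time $i\le r$ and is equivalent to $t$ in every tournament of the scheme with this history.*

### 4.2 Simplifying One Expression

Let $E$ be an expression, and let $S$ be the set of its labels that are hidden at time $i-1$. We describe an *attempt* to simplify $E$ in round $i$.

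If $E$ is a context, list the subtrees hanging off the path from the root to the hole, so that

$$E=u_1\cdot(u_2\cdot(\cdots(u_k\cdot\square)\cdots)).$$

If $E$ is a tree, put $k=1$ and $u_1=E$. Compute the reducts $\bar u_1,\dots,\bar u_k$ on the assumption that exposed high alternatives beat all of $S$ and exposed low alternatives lose to all of $S$.

Read $\bar u_1,\bar u_2,\dots$ in turn, and list their hidden labels in order of first appearance. Let $Q$ be the shortest initial segment of this list with $\rho_i(Q)\ge15$, or the whole list if there is no such segment. In both cases $\rho_i(Q)\le16$. The set $Q$ is determined by $E$ and the history at time $i-1$.

The attempt *succeeds* if round $i$ is clean for $S$ and, in case $\rho_i(Q)\ge15$, exposes a high member of $Q$.

**Lemma 4.4.** *Given a regular history at time $i-1$, the attempt fails with probability at most $\epsilon+\nu_i(S)$. Whenever it succeeds, $E$ and the history at time $i$ determine an expression of the same kind that is light at time $i$ and is equivalent to $E$ in every tournament with this history.*

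*Proof.* The probability bound is (A1) and (A2). Suppose that the attempt succeeds.

Since $S$ misses the first layer of the round, it lies at least two layers beyond everything exposed earlier. So the assumption used to compute the reducts is true, and we may replace each $u_j$ by $\bar u_j$. If $\rho_i(Q)<15$, the resulting expression is light.

Otherwise, let $Z$ consist of the high members of $S$ exposed in this round, and let $S^\circ$ consist of the members of $S$ that are still hidden. If $S^\circ$ is empty we are done, so fix $x^\circ\in S^\circ$. Because the round is clean, every member of $Z$ beats every member of $S\setminus Z$.

Let $\ell$ be the first index for which $\bar u_\ell$ contains a member of $Z$. Since $Q$ meets $Z$, this index exists, and all hidden labels of $\bar u_1,\dots,\bar u_{\ell-1}$ belong to $Q$. In $\bar u_\ell,\dots,\bar u_k$, replace every label from $S^\circ$ by $x^\circ$. The hidden labels that remain lie in $Q\cup\{x^\circ\}$, so the new expression is light.

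It remains to check equivalence. The tree $\bar u_\ell$ has all its labels in $S$ and one of them in $Z$. Its winner is therefore some $z\in Z$. If $E$ is a tree, put $g=\bar u_\ell$. If $E$ is a context, let $x\in A$ be arbitrary and put

$$g=\bar u_\ell\cdot(\bar u_{\ell+1}\cdot(\cdots(\bar u_k\cdot x)\cdots)).$$

It suffices to show that the replacement does not change the winner of $g$.

Let $P$ consist of $S\setminus S^\circ$ and the alternatives exposed at time $i-1$, and let $M=S^\circ$. Then $P$ lies in the first $j_i-2$ layers, and $M$ lies beyond layer $j_i$. In the case of a context, add $x$ to $P$ if it lies in the first $j_i-1$ layers, and add it to $M$ otherwise. Either way, $M$ lies at least two layers beyond $P$, so Lemma 2.1 applies.

The high alternative $z$ beats all of $M$, and the winner of $g$ is either $z$ or an alternative that beats $z$. That winner is therefore in $P$. The second part of Lemma 2.1 completes the proof. □

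### 4.3 Simplifying the Whole Tree

We apply Lemma 4.4 along an assembly. The assembly may have exponentially many parts, so some attempts will certainly fail. We show that a long delay requires many unlikely failures along a single branch.

*Proof of Theorem 4.3.* Fix an assembly of $t$ of depth $D\le4\log(2s)\le r/8$. Call its nodes *pieces* and its leaves *atoms*.

*The process.* An active piece holds an expression that is determined by the current history and is equivalent to the piece. An atom is always active and holds itself. It is light at every time, and by convention it succeeds at all times $0,\dots,r$.

Any other piece $c$ becomes active at the first time $\alpha(c)$ by which both of its children have succeeded at least once. At that time it combines their current expressions. It then makes an attempt in every subsequent round, and replaces its expression whenever it succeeds. The attempts continue after the first success.

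Let $\tau(c)$ be the time of the first success of $c$, or $\infty$ if there is none. If the root succeeds, it supplies $t^*$. Assume from now on that it never succeeds, and that all histories before time $r$ are regular.

*Covering the rounds.* Take a lowest piece with $\tau=\infty$. From it, descend repeatedly to a child with the larger value of $\tau$, until an atom is reached. Read upward, this gives a chain $c_0,c_1,\dots,c_k$, where

$$k\le D,\qquad \tau(c_0)=0,\qquad \tau(c_k)=\infty,\qquad \alpha(c_l)=\tau(c_{l-1}).$$

For $1\le l\le k$, let $c_l'$ be the child of $c_l$ other than $c_{l-1}$. Let $\beta_l$ be the last time, up to and including $\alpha(c_l)$, at which $c_l'$ succeeded. The intervals

$$J_l=\{\beta_l+1,\ \dots,\ \min(\tau(c_l),r)\}$$

cover $\{1,\dots,r\}$.

Within $J_l$, we *blame* round $j$ on $c_l'$ if $j\le\alpha(c_l)$, and on $c_l$ otherwise. The blamed piece makes an attempt in round $j$. This attempt fails, unless $j=\tau(c_l)$.

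*Most of these failures were unlikely.* The *risk* of an attempt is its probability of failure given the preceding history. Let $S'$ be the set of hidden labels held by $c_l'$ at time $\beta_l$. Let $S''$ be the set of hidden labels held by $c_{l-1}$ at time $\alpha(c_l)$. Each has weight at most $17$ at its own time.

The hidden labels of the blamed piece lie in $S'$ for $j\le\alpha(c_l)$, and in $S'\cup S''$ for the remaining $j\in J_l$. By Lemma 4.4 and (A3), the sum of the risks over $J_l$ is at most

$$\epsilon|J_l|+\sum_{j\in J_l}\nu_j(S')+\sum_{j\in J_l,\ j>\alpha(c_l)}\nu_j(S'')\ \le\ 3\epsilon|J_l|.\tag{1}$$

Take a minimal subfamily of the intervals that still covers all rounds, and number it from left to right. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. One of these two families covers at least $r/2$ rounds. Keep only that family.

By (1), at most $r/8$ of its rounds have risk above $24\epsilon$. At most $D\le r/8$ of them are successes. Call a failed attempt with risk at most $24\epsilon$ an *upset*. We have found at least $r/4$ distinct rounds in which the blamed piece suffers an upset.

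*Counting.* The right endpoints of the $J_l$ are nondecreasing in $l$. Hence, as time passes, the blamed piece moves only forward through the list $c_1',c_1,c_2',c_2,\dots$. Extended to the root, this list has at most $2D$ entries and is determined by $c_0$.

The upsets are thus described by an atom, a set of at least $r/4$ rounds, and a nondecreasing map from these rounds into the atom's list. The number of descriptions is at most

$$2^D\cdot2^r\cdot2^{r+2D}\le2^{3r}.$$

Given any history at time $j-1$, a specified piece suffers an upset in round $j$ with probability at most $24\epsilon<2^{-16}$. Whether it does so is determined at time $j$. A fixed description is therefore realized with probability at most $(2^{-16})^{r/4}=2^{-4r}$. A union bound gives $2^{-r}$. □

## 5 The Amendment Rule

**Theorem 5.1.** *For every $m\ge2$ there is a distribution over three-voter profiles on which every voting tree with $s$ leaves elects the amendment winner with probability $O(\log(sm)\log m/m)$.*

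A tree may be tailored to the order $x_1,\dots,x_m$. To make this knowledge useless, we let the kept alternatives eliminate rivals at every scale of distance along that order.

*Proof.* Put

$$H=\sum_{d=1}^m\frac1d,\qquad L=\lceil136H/\epsilon\rceil,\qquad n=\lfloor m/(2L)\rfloor.$$

Cut the sequence $x_1,\dots,x_m$ into consecutive blocks $B_1,\dots,B_{n+1}$. The first $n$ blocks have size $L$, so the last has size at least $m/2$. For $x\in B_b$ and $i\ge0$, let

$$\rho_i(x)=\begin{cases}\dfrac1{4H(b-i)}&\text{if }b>i,\\[4pt]0&\text{otherwise.}\end{cases}$$

*The distribution.* Initially all alternatives are unused. In step $i=1,\dots,n+1$, do the following.

1. Let $Y_i$ be the set of unused members of $B_i$. If it is nonempty, choose $h_i\in Y_i$ uniformly at random.
2. Put each unused alternative $x$ of a later block into $Z_i$, independently, with probability $\rho_i(x)$.
3. Declare the members of $Y_i\cup Z_i$ used.

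Rank the alternatives from best to worst as

$$Z_1,\ Z_2,\ \dots,\ Z_n,\ Y_{n+1},\ Y_n,\ \dots,\ Y_1.$$

Each set is ordered by index, except that $h_i$ is placed first in $Y_i$. The tournament agrees with this ranking, except that $h_i$ beats every member of $Z_i$. The exceptional edges form one star forest, so three voters suffice by Lemma 2.3.

Each member of $B_i$ ends up in $Y_i$ with probability at least $3/4$, independently of the others. When $n\ge1$, Hoeffding's inequality bounds the probability that $|Y_i|<|B_i|/2$ by $e^{-L/8}\le m^{-2}$. So with probability at least $1-1/m$,

$$|Y_i|\ge|B_i|/2\quad\text{for all }i.\tag{2}$$

*The amendment winner.* Under (2), the winner is $h_{n+1}$. To see this, argue by induction along the scan that every $h_i$ is kept and that no member of any $Z_i$ is kept. When $h_i$ is reached, all kept alternatives lie in $Y_1\cup\dots\cup Y_i$, so $h_i$ beats them. A member of $Z_i$ is reached after $h_i$ and loses to it. Finally, $h_{n+1}$ beats the rest of $Y_{n+1}$, so nothing is kept after it.

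*The scheme.* Let $t$ have $s$ leaves, and put $r=\lceil32\log(2sm)\rceil$. If $r>n$, the claimed bound is trivial for a suitable constant. Assume that $r\le n$.

Let $V_{4i-2}=Y_i\cup Z_i$, and leave all other layers empty. Mark the members of $Z_i$ high and those of $Y_i$ low. The tournament is then layered. Let round $i$ expose layers $4i-3,\dots,4i$, so that it reveals precisely the choices of step $i$. We use only the $r$ rounds $n-r+1,\dots,n$, and we retain this numbering.

Call a history at time $i-1$ regular if $|Y_i|\ge L/2$. Let $\nu_i(x)=2/L$ for $x\in B_i$, and $\nu_i(x)=0$ otherwise. We check the three conditions.

- (A1): A hidden set $S$ misses $Z_i$ with probability at most $e^{-\rho_i(S)}$.
- (A2): The round is clean for $S$ unless $h_i\in S$. After a regular history, this has probability at most $2|S\cap B_i|/L=\nu_i(S)$.
- (A3): For $x\in B_b$, the left side is zero unless $i<b\le i+d$. In that case it equals $2/L$, and the right side is at least $\epsilon/(68H)\ge2/L$.

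*Conclusion.* By Theorem 4.3, except with probability $2^{-r}+1/m$, condition (2) holds and the history at time $n$ supplies a tree $t^*$ that is equivalent to $t$ and light at some time $i\ge n-r$. At that time, every member of $Y_{n+1}$ is hidden and has weight at least $1/(4H(r+1))$. So at most $68H(r+1)$ members of $Y_{n+1}$ appear in $t^*$.

Given the history, $h_{n+1}$ is uniform on $Y_{n+1}$, which has at least $m/4$ members. A tree can elect only one of its own labels. Hence $t$ elects the amendment winner with probability at most

$$\frac{272H(r+1)}m+2^{-r}+\frac1m=O\!\left(\frac{\log(sm)\log m}{m}\right).\qquad\square$$

**Remark 5.2.** The target rule here is itself a voting tree, so the learning problem is realizable. Nevertheless, every hypothesis with polynomially many leaves has error $1-O(\log^2m/m)$.

## 6 Neutral Rules

The bipartisan set and the set of Slater winners are *neutral*: they do not depend on the names of the alternatives. We exploit this by assigning the names at random.

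### 6.1 Small Trees Are Local

A *template of width $w$* is a layered tournament on a set $V$ of $m$ vertices in which every layer has between $1$ and $w$ vertices, and every layer but the last contains a high vertex. Its *base* is the union of its last two layers. A *variant* is obtained by reorienting any set of edges with both ends in the base. Every variant is again layered.

A *seeding* is a bijection $\sigma:V\to A$. It turns a tournament $T$ on $V$ into a tournament $T^\sigma$ on $A$.

**Theorem 6.1.** *For every $w$ there is a constant $C_w$ with the following property. Fix a template of width $w$ on $m\ge2$ vertices and a tree $t$ with $s$ leaves, and choose a seeding $\sigma$ uniformly at random. With probability at least $1-C_w\log(sm)/m$, there is a vertex $v$ outside the base such that $t(T^\sigma)=\sigma(v)$ for every variant $T$.*

*Proof.* Put $r=\lceil32\log(2sm)\rceil$ and $L=\lfloor m/(4wr)\rfloor$. We may assume that $\sqrt L\ge170w/\epsilon$, since otherwise the claim is trivial for large $C_w$.

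Choose a variant uniformly at random, independently of $\sigma$. Starting with nothing exposed, expose $L$ layers in each of $r$ rounds. At most $m/4$ alternatives are ever exposed. There are at least $m/w\ge4rL$ layers, so the base remains hidden. Given a history, the hidden names are assigned uniformly to the remaining vertices.

Declare all histories regular, and set

$$\rho_i(x)=\frac Lm,\qquad\nu_i(x)=\frac{10w\sqrt L}m.$$

Condition (A3) is our assumption on $L$. A round draws names for at least $L$ high vertices. They all miss $S$ with probability at most $(1-|S|/m)^L\le e^{-\rho_i(S)}$, which gives (A1).

For (A2), put $q=2|S|/m$. A given vertex receives a name in $S$ with probability at most $q$, and two given vertices both do so with probability at most $q^2$. So $S$ meets one of the three forbidden layers with probability at most $3wq$.

A high vertex beats every low vertex that is at least two layers away from it, in either direction. The second requirement of cleanness can therefore fail only if two members of $S$ lie in equal or consecutive layers of the round. There are at most $2Lw^2$ such pairs of vertices, so this has probability at most

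$$\min(1,\,2Lw^2q^2)\le\sqrt{2L}\,wq.$$

The sum of the two bounds is at most $5\sqrt L\,wq=\nu_i(S)$.

By Theorem 4.3, except with probability $2^{-r}$, the final history supplies a tree $t^*$ with at most $17m/L$ hidden labels. The history does not depend on the variant, so $t^*$ is equivalent to $t$ in all variants. Given the history, the probability that some base vertex is named by a label of $t^*$ is at most

$$2w\cdot\frac{17m/L}{m/2}=\frac{68w}L=O\!\left(\frac{w^2r}m\right).$$

If no base vertex is so named, then $t^*$ plays the same matches with the same results in all variants, and its winner is outside the base. □

It remains to find templates in which a change at the base moves all the winners outside it.

### 6.2 The Bipartisan Set

**Theorem 6.2.** *For every $m\ge243$ there is a distribution over profiles with $O(1)$ voters on which every voting tree with $s$ leaves elects a member of the bipartisan set with probability at most $1/2+O(\log(sm)/m)$.*

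*Proof.* We construct two variants $T_\xi$, for $\xi\in\{+1,-1\}$, whose bipartisan sets intersect only in the base. We first define a weighted game, then duplicate its strategies, and finally remove the weights. Let $n=\lfloor(m-27)/108\rfloor\ge2$.

*A weighted game.* There are two strategies $z_i,y_i$ at each level $i=1,\dots,n$, and one strategy $c$ at level $n+1$. Define a skew-symmetric matrix $G$ as follows. Within a level,

$$G(y_i,z_i)=15\quad(i<n),\qquad G(y_n,z_n)=18+9\xi.$$

If the level of $u$ is greater than $i$, then

$$G(z_i,u)=-G(y_i,u)=\begin{cases}21&\text{if }u\in\{z_{i+1},y_{i+1}\},\\27&\text{otherwise.}\end{cases}$$

In particular, $G(z_i,c)=27$ for all $i\le n$.

Define positive numbers by $\gamma=(2+\xi)/3$, $p_n=1$, and

$$15p_i=42p_{i+1}+54\sum_{j=i+2}^np_j+27\gamma\qquad(i<n).\tag{3}$$

Let the vector $p$ give mass $p_i$ to each of $z_i$ and $y_i$, and mass $\gamma$ to $c$. Then $Gp=0$. Indeed, in any row, the contributions of $z_j$ and $y_j$ from an earlier level cancel. This settles the row of $c$. The rows of level $i<n$ reduce to (3), and those of level $n$ reduce to $18+9\xi=27\gamma$.

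Put $\delta_i=p_i-4p_{i+1}$. Equation (3) gives $\delta_{n-1}=3\xi/5$. Subtracting consecutive instances of (3) gives $5p_i=19p_{i+1}+4p_{i+2}$ for $i\le n-2$, that is, $5\delta_i=-\delta_{i+1}$. Hence

$$f_i:=(-1)^{n-1-i}\delta_i=3\xi\cdot5^{i-n}\qquad(1\le i<n).\tag{4}$$

So the sign $\xi$ leaves a faint trace at every level.

*Detecting the sign.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$, and put $\mathbf v_i=\mathbf e_i-4\mathbf e_{i+1}$. Define the symmetric matrix

$$K=\sum_{i=1}^{n-1}(-1)^{n-1-i}\,\mathbf v_i\mathbf v_i^{\top}+3\xi\,\mathbf e_n\mathbf e_n^{\top}.$$

Its diagonal entries are $\pm1$, $\pm15$, or $16+3\xi$. The entries next to the diagonal are $\pm4$, and all others are zero.

By (4), the product of $K$ with $(p_1,\dots,p_n)^{\top}$ has the following coordinates:

- the first is $f_1$;
- for $1<i<n$, the $i$th is $f_i-4f_{i-1}=f_i/5$;
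- the last is $3\xi-4f_{n-1}=3\xi/5$.

All of them have the sign of $\xi$. Extend $K$ to the strategies by $K(z_i,z_j)=K(y_i,y_j)=K_{ij}$, with zeros elsewhere. Then $\xi(Kp)(u)>0$ for every $u\ne c$.

*Duplicating the strategies.* Replace each $u\ne c$ by two copies $u^{+1}$ and $u^{-1}$. Define a skew-symmetric matrix $W$ by

$$W(u^a,v^b)=G(u,v)+\frac{a-b}2K(u,v),\qquad W(u^a,c)=G(u,c).$$

All its off-diagonal entries are odd integers in $[-27,27]$.

Let $\hat p$ give mass $p(u)$ to $u^\xi$, mass zero to $u^{-\xi}$, and mass $\gamma$ to $c$. Then

$$(W\hat p)(c)=(W\hat p)(u^\xi)=0,\qquad(W\hat p)(u^{-\xi})=-\xi(Kp)(u)<0.\tag{5}$$

*Removing the weights.* Replace each strategy of $W$ by a group of $27$ vertices indexed by $\mathbb Z_{27}$. Within a group, vertex $a$ beats $a+1,\dots,a+13$. For each pair of distinct strategies $u,v$, taken in a fixed order, let $(u,a)$ beat $(v,b)$ exactly when the residue of $b-a$ in $\{0,\dots,26\}$ is less than $(27+W(u,v))/2$.

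For all $u$ and $v$, every vertex of group $u$ now has wins minus losses equal to $W(u,v)$ against group $v$. Spread $\hat p$ evenly within each group and normalize. By (5), the result is a maximal lottery.

Add fewer than $108$ further vertices to reach $m$. They are linearly ordered among themselves and lose to all the original vertices, so the lottery remains maximal. Call this tournament $T_\xi$. By uniqueness of the maximal lottery, its bipartisan set consists of the groups $u^\xi$ and the group $c$.

*Conclusion.* Use the levels as layers, with the added vertices in the first layer. Mark the vertices that come from the $z_i$ high, and all others low. This gives a template of width $216$. Only edges inside layer $n$ depend on $\xi$, so $T_{+1}$ and $T_{-1}$ are variants of each other. Their bipartisan sets share only the group $c$, which lies in the base.

Choose $\xi$ and $\sigma$ uniformly and independently, and present $T_\xi^\sigma$. For every seeding that satisfies the conclusion of Theorem 6.1, the tree is correct for at most one value of $\xi$. This proves the probability bound.

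Finally, rank the high vertices by increasing layer, followed by the low vertices by decreasing layer. The tournament disagrees with this ranking only within layers or between consecutive layers. These edges form a graph of bounded degree, which can be partitioned into a bounded number of matchings. Lemma 2.3 gives a bounded number of voters. □

### 6.3 The Slater Rule

**Theorem 6.3.** *For every $m\ge7$ there is a distribution over seven-voter profiles on which every voting tree with $s$ leaves elects a Slater winner with probability at most $1/3+O(\log(sm)/m)$.*

Let $n=\lfloor(m-1)/3\rfloor$. For $i\le n$, layer $i$ consists of the vertices $(i,a)$ with $a\in\mathbb Z_3$, and $(i,a)$ beats $(i,a+(-1)^i)$. Thus consecutive layers are triangles of opposite orientation. Layer $n+1$ contains the remaining one to three vertices, linearly ordered with a vertex $b$ on top.

For $k\in\mathbb Z_3$, define $T_k$ by letting earlier layers beat later layers, with two kinds of exceptions:

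- $(i+1,a)$ beats $(i,a)$, for all $i<n$ and all $a$;
- $b$ beats $(n,k)$.

With all vertices marked high, $T_0,T_1,T_2$ are variants of one template of width three.

**Lemma 6.4.** *Each $T_k$ has exactly one Slater ranking.*

*Proof.* Consider any ranking. It violates at least one edge in each of the $n$ triangles. It violates exactly one if and only if, in the order induced on that triangle, each of the first two vertices beats its successor. Call such an order *cyclic*. A cyclic order is determined by its last vertex.

Next consider the edges between layers $i$ and $i+1$, where $i<n$. Write $u_a=(i,a)$ and $v_a=(i+1,a)$. Let $j$ be the number of indices $a$ for which $v_a$ is ranked above $u_a$. The other $3-j$ edges $v_a\to u_a$ are violated. For any two of the $j$ indices, say $a$ and $a'$, the cycle

$$v_a\to u_a\to v_{a'}\to u_{a'}\to v_a$$

forces a violation of $u_a\to v_{a'}$ or of $u_{a'}\to v_a$. So there are at least $3-j+\binom j2\ge2$ violations between the two layers. Equality requires $j\in\{1,2\}$.

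Suppose that there are exactly two violations. If $j=1$, with index $a$, then all edges from a $u$ to a $v$ are respected. Hence $u_a$ is last in its layer and $v_a$ is first in its layer. If $j=2$, then for a suitable naming $a,a',a''$ of the indices, the six vertices are ranked

$$u_{a''},\ v_a,\ u_a,\ v_{a'},\ u_{a'},\ v_{a''}.$$

Within each of the two layers, $a'$ then directly follows $a$. The layers have opposite orientations, so their orders cannot both be cyclic.

Every ranking therefore has at least $n+2(n-1)$ violations. In a ranking that attains this number:

- all triangles are ordered cyclically;
- for $i<n$, the last index of layer $i$ is the first index of layer $i+1$, and these two vertices form the only inverted pair between the two layers;
- every edge not counted above is respected, so that $(n,k)$ is last in layer $n$.

Working back from layer $n$, these conditions determine the order of each triangle, and then the whole ranking.

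Such a ranking exists. List the layers in turn in the orders just determined, and exchange the last vertex of each triangle with the first vertex of the following layer. □

*Proof of Theorem 6.3.* Present $T_0^\sigma$ for a uniformly random seeding $\sigma$. Let $\pi$ map $(i,a)$ to $(i,a+1)$ and fix the last layer. Then $\pi^k$ is an isomorphism from $T_0$ to $T_k$. So for any vertex $v$, the three events

$$t(T_k^\sigma)=\sigma(\pi^kv),\qquad k\in\mathbb Z_3,$$

have the same probability. When the conclusion of Theorem 6.1 holds, at most one of them occurs. Therefore

$$\Pr\big[t(T_0^\sigma)=\sigma(v)\big]\le\frac13+O\!\left(\frac{\log(sm)}m\right)\qquad\text{for every vertex }v.\tag{6}$$

Apply (6) to the unique Slater winner of $T_0$.

For the number of voters, list the layers in turn, with each triangle in a cyclic order. The violated edges form three matchings: those inside triangles, those between layers $i$ and $i+1$ for odd $i$, and those for even $i$. By Lemma 2.3, seven voters suffice. □

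**Remark 6.5.** Inequality (6) holds for every vertex. So any tree that elects the same vertex of $T_0$ under all seedings has $2^{\Omega(m)}$ leaves: neutrality on this one tournament already forces exponential size. Also, all majority margins in our profiles equal one. Theorems 6.2 and 6.3 therefore apply equally to the versions of these rules that use margins, namely the support of the maximal lottery of the margin matrix and the Kemeny rule.

### 6.4 Vanishing Agreement

**Corollary 6.6.** *For each of the bipartisan set and the Slater rule there are distributions $D_m$ over tournaments with the following property. For every constant $d$ and all sufficiently large $m$, a tree with at most $m^d$ leaves elects a winner with probability at most $2^{-\Omega(\log m/\log\log m)}$ under $D_m$.*

*Proof.* Let $N=\lceil\log^2m\rceil$ and $k=\lfloor\log m/\log N\rfloor$. Draw $T_1,\dots,T_k$ independently from the distribution of Theorem 6.2 or Theorem 6.3 on $[N]=\{1,\dots,N\}$. For large $m$, a tree with at most $m^d$ leaves is correct on one such draw with probability at most $2/3$.

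Form the lexicographic product on $[N]^k$: two tuples that first differ in coordinate $l$ are compared by $T_l$. Complete it to $m$ alternatives by a linearly ordered set that loses to all tuples. These added alternatives affect neither rule. A tree that contains no tuple is never correct, and from any other tree their leaves can be deleted.

We claim that every winner $x$ of the product has a winner of $T_l$ in each coordinate $l$.

For the bipartisan set, let $p_l$ be the maximal lottery of $T_l$, and let $M_l$ be its skew-symmetric matrix of wins and losses. Against the product of these lotteries, a tuple $x$ has expected net score

$$\sum_l\Big(\prod_{j<l}p_j(x_j)\Big)(M_lp_l)(x_l)\le0.$$

So the product lottery is the maximal one, and the claim follows.

For the Slater rule, divide the tuples into blocks by their first coordinate. The number of violations between blocks is proportional to the average, over all choices of one tuple from each block, of the number of violations among the chosen tuples. It is minimal exactly when the blocks follow one another in the unique Slater ranking of $T_1$. This leaves the order inside each block free, and the claim follows by induction on $k$.

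Now condition on $T_1,\dots,T_{l-1}$. This determines the first $l-1$ coordinates of the winner at every node of the tree. Keep a node if it and all its ancestors have the same prefix as the root, and suppress nodes left with one child. Replace each remaining label by its $l$th coordinate.

The resulting tree has at most $m^d$ leaves and does not depend on $T_l$. Its winner in $T_l$ is the $l$th coordinate of the original winner. So that coordinate is correct with conditional probability at most $2/3$, and all coordinates are correct with probability at most $(2/3)^k$. □

## 7 Discussion

Restricting voting trees to polynomial size makes their sample complexity polynomial [15]. We have shown that it also excludes the amendment rule, the bipartisan set, and the Slater rule, and that on suitable distributions it excludes even weak approximations of them. By averaging, our bounds on success probability also hold for random choices among trees of the stated size.

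The results suggest a different hypothesis class for automated design. The amendment tree and the tree of Theorem 3.1 each have only $O(m^2)$ distinct subtrees. Allowing the result of a match to be used more than once therefore gives an exponentially more concise representation. There are only $2^{O(k\log(m+k))}$ such procedures with $k$ matches, so the counting argument of [15] still gives polynomial sample complexity when $k$ is polynomial.

**Limitations of the results.** Our distributions are constructed for the purpose. This is enough to rule out small exact implementations and distribution-free approximation guarantees, but it says nothing about uniformly random profiles or empirical data. The constants in Sections 4–6 are poor, so only Theorem 3.1 is informative for small $m$. The bounds count leaves, and they do not imply lower bounds for Boolean formulas or circuits. Horan's existence results are used only to interpret our theorems, and not in any proof.

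**Future work.** The smallest tree for the amendment rule has between $2^{\Omega(m/\log m)}$ and $2^{m-1}$ leaves, and it would be interesting to close this gap. We have also not determined whether a tree of polynomial size can always elect an uncovered alternative, which would make it Pareto efficient. The same question for the minimal covering set is not settled by our arguments either.
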